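\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}[1]{\mathbf{Tr}\left(#1\right)}
\newcommand{\Range}[1]{\mathbf{Range}\left(#1\right)}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of a Symmetric Sketch\\ in Randomized Methods for Computing the Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{SAXAS} method of Gower and Richt\'arik computes the pseudoinverse of a symmetric matrix by applying one random sketch to both sides of $AXA=A$. We ask how many columns this sketch needs in order to make as much progress as two independent sketches with $\tau$ columns each. For Gaussian sketches we prove that $\tau+2$ columns suffice, for every matrix and every $\tau$. For batches of coordinates the worst-case answer is exactly $2\tau$: with one column fewer the method can be arbitrarily slower. If the coordinates are sampled independently, no enlargement is needed. We also determine the rate of Gaussian \texttt{SAXAS} for every spectrum. It is the square of an explicit function of the sketch size, evaluated between $\tau-2$ and $\tau+4$. Finally, we deduce that the general purpose method \texttt{SATAX} always attains this rate with $\frac{1+\sqrt2}{2}\tau+O(1)$ Gaussian columns, and that this constant is optimal.
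\end{abstract}
{\footnotesize {\bf MSC classes:} 15A09, 15B52, 60E15, 65F10, 65F20, 68W20}

\section{Introduction}

Approximate pseudoinverses of symmetric matrices serve as preconditioners and as models of curvature in optimization. Gower and Richt\'arik~\cite{GR} proposed to compute them by repeated projection onto $S^\top AXAS=S^\top AS$, where $S$ is a thin random matrix. This \emph{symmetric sketch} keeps the iterates symmetric and reads $A$ only through $AS$. But the same random projection $Z$ now acts on both sides of the error, so convergence depends on $\E{Z\otimes Z}$ instead of $\E{Z}$. The analysis in~\cite{GR} gives conditions for the rate to be below one, and leaves its size undetermined.

Much has since been learned about $\E{Z}$. Derezi\'nski, Liang, Liao and Mahoney~\cite{DLLM} approximated it by an expression from ridge regression. Derezi\'nski and Rebrova~\cite{DR} bounded its smallest eigenvalue from below for Gaussian sketches of size up to about a quarter of the rank, and gave two-sided estimates for sizes below the stable rank. For second moments, asymptotic equivalents~\cite{LPJBT} and upper bounds on $\E{Z\,\E{Z}^{-1}Z}$~\cite{DLNR} are available. These results do not determine the smallest eigenvalue of $\E{Z\otimes Z}$.

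For two-sided sketches, Bao et al.~\cite{Bao} obtained explicit rates when the two sides are independent. With a shared sketch, the isotropic one-column case is the Hessian estimation scheme of Leventhal and Lewis~\cite{LL,SMG}, whose rate is $1-2/(n(n+2))$. Block versions for matrix approximation were studied by Azzam, Ong and Struthers~\cite{AOS}.\footnote{As we recall it, the rate of independent sketches is put forward in~\cite{AOS} for the symmetric update too. We have not rechecked the hypotheses there. Theorem~\ref{th:batch} shows that such a bound cannot hold for all distributions.}

In this paper we measure what is lost by sharing the sketch. The loss is additive in the sketch size for Gaussian sketches, multiplicative for the batches used in~\cite{GR}, and absent for independent sampling. None of our bounds requires an assumption on the condition number or the stable rank.

\subsection{The symmetric sketch}

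Let $A\in\R^{n\times n}$ be symmetric of rank $r\geq1$, and let $\mathcal S$ be the space of symmetric matrices whose range lies in $\Range{A}$. For a sketch $S$, let
\[
Z\eqdef AS(S^\top A^2S)^\dagger S^\top A
\]
be the orthogonal projection onto $\Range{AS}$. The \texttt{SAXAS} method starts from $X_0\in\mathcal S$ and draws a fresh sketch at each step. Its error $R_k=X_k-A^\dagger\in\mathcal S$ satisfies~\cite{GR}
\begin{equation}\label{eq:rec}
R_{k+1}=R_k-ZR_kZ .
\end{equation}
Define
\[
K\eqdef\E{Z},\qquad
\mu\eqdef\min_{\substack{x\in\Range{A}\\ \norm{x}=1}}x^\top Kx,\qquad
\nu\eqdef\min_{\substack{R\in\mathcal S\\ \norm{R}=1}}\E{\norm{ZRZ}^2}.
\]
The number $\nu$ determines the worst-case iteration count up to a factor of two.

\begin{lemma}\label{lem:rate}
For all $X_0\in\mathcal S$ we have $\E{\norm{R_k}^2}\leq(1-\nu)^k\norm{R_0}^2$. For some $X_0\in\mathcal S$ with $R_0\neq0$ we have $\E{\norm{R_k}^2}\geq(1-\nu)^{2k}\norm{R_0}^2$ for all $k$.
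\end{lemma}
\begin{proof}
The map $R\mapsto ZRZ$ is an orthogonal projection on $\mathcal S$, so $\norm{R_{k+1}}^2=\norm{R_k}^2-\norm{ZR_kZ}^2$. This gives the first claim, as in~\cite{GR}. The expectation of this map has smallest eigenvalue $\nu$. If $R_0$ is a corresponding eigenvector, then $\E{R_k}=(1-\nu)^kR_0$, and Jensen's inequality gives the second claim.
\end{proof}

Suppose that the right factor in~\eqref{eq:rec} were an independent copy $Z'$ of $Z$. The expected progress from an error $R\in\mathcal S$ would be
\[
\E{\norm{ZRZ'}^2}=\Tr{KRKR}\geq\mu^2\norm{R}^2 .
\]
Our question is by how much a single sketch must be enlarged for $\E{\norm{ZRZ}^2}$ to reach this value. We treat Gaussian sketches in Section~\ref{sec:gauss} and discrete sketches in Section~\ref{sec:discrete}. In Section~\ref{sec:satax} we compare \texttt{SAXAS} with the general purpose method of~\cite{GR}.

\subsection{Notation}

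Norms and inner products of vectors, matrices and tensors are Euclidean (Frobenius), and $\preceq$ is the positive semidefinite order. We write $Z_\tau,K_\tau,\mu_\tau,\nu_\tau$ for a sketch with $\tau$ columns, and set these to zero for $\tau\leq0$.

Let $\lambda_1\geq\dots\geq\lambda_r>0$ be the nonzero eigenvalues of $A^2$. The function
\[
h(u)\eqdef\sum_{i=1}^r\frac{\lambda_iu}{\lambda_r+(\lambda_i-\lambda_r)u}
\]
is an increasing bijection from $[0,1]$ to $[0,r]$. It is concave in $u$ and convex in $1/u$, and
\begin{equation}\label{eq:h}
h\left(\frac{s\lambda_r}{1+s\lambda_r}\right)=\sum_{i=1}^r\frac{s\lambda_i}{1+s\lambda_i}\qquad\text{for } s\geq0 .
\end{equation}
Let $\theta\eqdef h^{-1}$, extended by $\theta(t)=0$ for $t\leq0$ and $\theta(t)=1$ for $t\geq r$. For $0<t<r$, this is the smallest nonzero eigenvalue of $sA^2(I+sA^2)^{-1}$ when $s$ is chosen to make the trace equal to $t$. That matrix is the approximation to $K_t$ introduced in~\cite{DLLM}.

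\section{Gaussian Sketches}\label{sec:gauss}

In this section $S\in\R^{n\times\tau}$ has independent standard normal entries. We assume $1\leq\tau\leq r$, since for $\tau\geq r$ the method terminates in one step.

We work in an orthonormal eigenbasis of $\Range{A}$. There $AS$ becomes a matrix $Y\in\R^{r\times\tau}$ with independent rows $y_i\sim N(0,\lambda_iI)$, the space $\mathcal S$ consists of all symmetric $r\times r$ matrices, and
\[
Z=YW^{-1}Y^\top,\qquad W\eqdef Y^\top Y .
\]
Changing the sign of a row does not change the law of $Y$. Hence $K$ is diagonal. Its trace is $\tau$.

\subsection{A diagonal lower bound}

We first bound all tensor moments of $Z$ from below by those of a random diagonal matrix. Let $\Gamma\in\R^{\tau\times2}$ be a standard Gaussian matrix independent of $Y$, and put $T\eqdef W^{-1/2}\Gamma$. Let $s_1,s_2\geq0$ be the eigenvalues of $T^\top T$, and define
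\begin{equation}\label{eq:D}
D_i\eqdef\frac12\left(\frac{s_1\lambda_i}{1+s_1\lambda_i}+\frac{s_2\lambda_i}{1+s_2\lambda_i}\right),\qquad D\eqdef\diag(D_1,\dots,D_r).
\end{equation}
Note that $D_1\geq\dots\geq D_r$. We give $T$ two columns because this makes the weight in the next lemma a polynomial. Representing inverses by auxiliary Gaussian vectors is familiar from the supersymmetry method~\cite{Efetov}, and weights of this form also occur in volume-rescaled sampling~\cite{DWH}.

\begin{lemma}\label{lem:cond}
For fixed $T$, let $\EE_T$ denote expectation when the rows of $Y$ are independent with $y_i\sim N(0,C_i)$, where $C_i\eqdef\lambda_i(I+\lambda_iTT^\top)^{-1}$. Then for every measurable $F\geq0$,
\begin{equation}\label{eq:cond}
\E{F(Y,T)\mid T}=\frac{\EE_T[F(Y,T)\det W]}{\EE_T[\det W]} .
\end{equation}
\end{lemma}
\begin{proof}
Given $Y$, the columns of $T$ are independent with law $N(0,W^{-1})$. So the joint density of $(Y,T)$ is proportional to
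\[
\det W\,\prod_{i=1}^r\exp\left(-\tfrac12y_i^\top\left(\lambda_i^{-1}I+TT^\top\right)y_i\right).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:diag}
For every $d\geq1$ and every symmetric tensor $R\in(\R^r)^{\otimes d}$,
\[
\E{\dotprod{R,Z^{\otimes d}R}}\geq\E{\dotprod{R,D^{\otimes d}R}}\geq\E{D_r^d}\norm{R}^2 .
\]
In particular, $\E{\norm{ZRZ}^2}\geq\sum_{i,j}\E{D_iD_j}R_{ij}^2$ for every symmetric matrix $R$.
\end{theorem}
\begin{proof}
We use the norm $[\,\cdot\,]$ on polynomials from Lemma~\ref{lem:poly} in the Appendix. Let
\[
f(z)\eqdef\sum_{i_1,\dots,i_d}R_{i_1\dots i_d}z_{i_1}\cdots z_{i_d},\qquad
w\eqdef\frac{T_{:1}+\mathrm{i}\,T_{:2}}{\sqrt2},\qquad z\eqdef Yw .
\]
We evaluate $\E{|f(z)|^2}$ in two ways.

First condition on $Y$. Then $z=U\omega$, where $U=YW^{-1/2}$ and $\omega=(\Gamma_{:1}+\mathrm{i}\,\Gamma_{:2})/\sqrt2$ is a standard complex Gaussian vector. Since $UU^\top=Z$, items 1 and 2 of Lemma~\ref{lem:poly} give
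\begin{equation}\label{eq:givenY}
\E{|f(z)|^2\mid Y}=d!\dotprod{R,Z^{\otimes d}R}.
\end{equation}

Now fix $T$. Under $\EE_T$ we can write $y_i=C_i^{1/2}g_i$, where $g=(g_1,\dots,g_r)$ is a real standard Gaussian vector. Then $z=Lg$ for a complex matrix $L$. The coordinates $z_i=y_i^\top w$ are independent and centered, with
\[
\EE_T|z_i|^2=\tfrac12\Tr{T^\top C_iT}=D_i .
\]
Therefore $LL^*=D$, and the polynomial $F(g)\eqdef f(Lg)$ has $[F]^2=d!\dotprod{R,D^{\otimes d}R}$.

By the Cauchy--Binet formula, $\det W=\sum_Jp_J^2$, where $p_J$ is the determinant of the rows of $Y$ indexed by a set $J$ of size $\tau$. Each $p_J$ is homogeneous in $g$, and has degree at most one in each coordinate of $g$ because it is linear in each of its rows. Item 3 of Lemma~\ref{lem:poly} gives $\EE_T[|F|^2p_J^2]\geq[F]^2\,\EE_T[p_J^2]$. Summing over $J$ and using~\eqref{eq:cond}, we obtain
\begin{equation}\label{eq:givenT}
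\E{|f(z)|^2\mid T}\geq d!\dotprod{R,D^{\otimes d}R}.
\end{equation}
Taking expectations in~\eqref{eq:givenY} and~\eqref{eq:givenT} proves the first inequality. The second holds because $D\succeq D_rI$.
\end{proof}

\subsection{Two extra columns suffice}

The mean of $D$ can be compared with a smaller sketch.

\begin{lemma}\label{lem:mean}
We have $\E{D_i}\geq(K_{\tau-2})_{ii}$ for every $i$. Moreover, $\E{D_r}\geq\theta(\tau-2)$.
\end{lemma}
\begin{proof}
Both claims are trivial for $\tau\leq2$, so let $\tau\geq3$. Append the two rows $\sqrt{\lambda_i}\,\Gamma^\top$ to $Y$. The enlarged matrix has Gram matrix $\widetilde W=W+\lambda_i\Gamma\Gamma^\top$. By the Woodbury identity, the values of $y^\top\widetilde W^{-1}y$ at the two new rows add up to
\[
\Tr{\lambda_iT^\top T\,(I+\lambda_iT^\top T)^{-1}}=2D_i .
\]
The two new rows and $y_i$ are exchangeable, so $\E{D_i}=\EE[y_i^\top\widetilde W^{-1}y_i]$.

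Let the columns of $N\in\R^{\tau\times(\tau-2)}$ be an orthonormal basis of the null space of $\Gamma^\top$, chosen as a function of $\Gamma$. The matrix $\widetilde W^{1/2}N(N^\top\widetilde WN)^{-1}N^\top\widetilde W^{1/2}$ is an orthogonal projection. Hence
\[
\widetilde W^{-1}\succeq N(N^\top\widetilde WN)^{-1}N^\top=N(N^\top WN)^{-1}N^\top .
\]
Thus $y_i^\top\widetilde W^{-1}y_i$ is at least the $i$th diagonal entry of the projection onto $\Range{YN}$. Given $\Gamma$, the matrix $YN$ is a Gaussian sketch with $\tau-2$ columns. This proves the first claim.

Summing the first claim over $i$, and then using~\eqref{eq:h} and the concavity of $h$, gives
\[
\tau-2\leq\EE\Big[\sum_iD_i\Big]\leq\E{h(D_r)}\leq h(\E{D_r}).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:two}
For Gaussian sketches and every $R\in\mathcal S$,
\begin{equation}\label{eq:two}
\boxed{\E{\norm{Z_\tau RZ_\tau}^2}\geq\Tr{K_{\tau-2}RK_{\tau-2}R}.}
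\end{equation}
In particular, $\nu_\tau\geq\mu_{\tau-2}^2$.
\end{theorem}
\begin{proof}
Let $R'$ be the diagonal part of $R$. By the sign symmetry of the rows, $\E{Z_{ij}Z_{kl}}=0$ unless every index occurs an even number of times. Expanding $\Tr{ZRZR}$ therefore gives
\[
\E{\norm{ZRZ}^2}=\E{\norm{ZR'Z}^2}+\sum_{i\neq j}\E{Z_{ii}Z_{jj}+Z_{ij}^2}R_{ij}^2 .
\]
By Theorem~\ref{th:diag}, Jensen's inequality and Lemma~\ref{lem:mean}, the first term is at least $\sum_i(K_{\tau-2})_{ii}^2R_{ii}^2$. By Lemma~\ref{lem:plane} in the Appendix, the coefficient of $R_{ij}^2$ in the sum is at least $(K_\tau)_{ii}(K_\tau)_{jj}$. Finally, $K_\tau\succeq K_{\tau-2}$, because deleting columns shrinks the range of a sketch.
\end{proof}

\subsection{The rate of convergence}

To locate the rate we also need a bound in the other direction.

\begin{lemma}\label{lem:upper}
For every integer $d\geq1$ we have $\E{Z_{rr}^d}\leq\theta(\tau+2d)\,\E{Z_{rr}^{d-1}}$.
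\end{lemma}
\begin{proof}
Since $Z_{rr}\leq1$, we may assume $\tau+2d<r$. Let $V\eqdef\sum_{i<r}y_iy_i^\top$, which is invertible almost surely. Put $x\eqdef V^{-1/2}y_r/\sqrt{\lambda_r}$ and $q\eqdef\norm{x}^2$. The Sherman--Morrison formula gives
\[
Z_{rr}=u\eqdef\frac{q\lambda_r}{1+q\lambda_r}.
\]
The density of $x$ is proportional to $\EE[(\det V)^{1/2}e^{-x^\top Vx/2}]$ and is rotation invariant. Evaluating it at $x=\sqrt q\,e_1$ shows that the density of $q$ is proportional to
\[
q^{\tau/2-1}\phi(q)\psi(q),\qquad\phi(q)\eqdef\prod_{i<r}(1+q\lambda_i)^{-1/2}.
\]
Here $\psi(q)$ is the mean of $(\det V)^{1/2}$ when the variance of $Y_{i1}$ is changed to $\lambda_i/(1+q\lambda_i)$ for each $i<r$.

The function $\psi$ is nonincreasing. Indeed, $(\det V)^{1/2}$ is the volume spanned by the columns of the first $r-1$ rows of $Y$, so it is convex in the first column. Decreasing $q$ amounts to adding independent centered noise to that column, and Jensen's inequality applies.

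Let $G(q)\eqdef u^dq^{\tau/2}\phi(q)$. By~\eqref{eq:h},
\begin{equation}\label{eq:G}
\frac{2qG'(q)}{G(q)}=2d(1-u)+\tau-\big(h(u)-u\big)\leq\tau+2d-h(u).
\end{equation}
The middle expression is bounded, so $G'\psi$ is integrable. As $G(0)=0$, for every $b>0$ we have
\[
\int_0^bG'\psi\,dq=G(b)\psi(b)-\int_0^bG\,d\psi\geq0 .
\]
Letting $b\to\infty$ and using~\eqref{eq:G} gives $\E{u^d\big(h(u)-\tau-2d\big)}\leq0$.

Put $u_*=\theta(\tau+2d)\in(0,1)$. Since $h$ is convex and strictly decreasing as a function of $1/u$, its tangent at $1/u_*$ gives $h(u)-\tau-2d\geq c\,(1/u_*-1/u)$ with $c>0$. Hence $\E{u^d}\leq u_*\E{u^{d-1}}$.
\end{proof}

\begin{theorem}\label{th:rate}
For Gaussian sketches,
\begin{equation}\label{eq:sandwich}
\boxed{\theta(\tau-2)^2\leq\nu_\tau\leq\theta(\tau+2)\,\theta(\tau+4).}
\end{equation}
More generally, for every $d\geq1$, the smallest eigenvalue of $\E{Z^{\otimes d}}$ on symmetric tensors over $\Range{A}$ lies between $\theta(\tau-2)^d$ and $\prod_{j=1}^d\theta(\tau+2j)$. In particular, $\theta(\tau-2)\leq\mu_\tau\leq\theta(\tau+2)$.
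\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:diag}, Jensen's inequality and Lemma~\ref{lem:mean}. For the upper bound take $R=e_r^{\otimes d}$, for which $\dotprod{R,Z^{\otimes d}R}=Z_{rr}^d$, and apply Lemma~\ref{lem:upper} repeatedly.
\end{proof}

The same argument bounds this eigenvalue below by $\mu_{\tau-2}^d$. So the same two extra columns pay for using one sketch in all $d$ modes of a symmetric tensor, however large $d$ is.

For a more explicit rate, note that $h(u)\leq j+u\sum_{i>j}\lambda_i/\lambda_r$. It follows that
\begin{equation}\label{eq:explicit}
\nu_\tau\geq\left(\frac{(\tau-2-j)\,\lambda_r}{\sum_{i>j}\lambda_i}\right)^2\qquad\text{for all integers }0\leq j\leq\tau-2 .
\end{equation}
Take $j=0$ and $\tau\geq3$. By Lemma~\ref{lem:rate}, the mean squared error falls by a factor $\epsilon$ after
\[
k\geq\frac{\norm{A}^4}{(\tau-2)^2\lambda_r^2}\log\frac1\epsilon
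\]
iterations. This count decreases quadratically with $\tau$, while an iteration costs $O(n^2\tau)$ operations. Taking $j>0$ removes the $j$ largest eigenvalues from the bound.

\subsection{The rate without extra columns}

We now compare $\nu_\tau$ with $\mu_\tau^2$ at equal sketch size.

\begin{theorem}\label{th:zero}
For Gaussian sketches,
\begin{equation}\label{eq:factor}
\nu_\tau\geq\left(\frac{r-\tau+1}{r-\tau+3}\right)^2\mu_\tau^2,
\end{equation}
and $\nu_\tau\geq\mu_\tau^2/4$ for every $\tau$. Furthermore, if $\tau\leq r/9$ then $\nu_\tau\geq\mu_\tau^2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:diag} we have $\nu\geq\E{D_r^2}$. We bound the mean of $D_r$, and then its variance.

Fix $T$ and choose a basis of $\R^\tau$ in which $TT^\top=\diag(t_1,\dots,t_\tau)$. Under $\EE_T$ the entries $Y_{il}$ are independent, with variances $c_{il}=\lambda_i/(1+t_l\lambda_i)$. With $z$ as in the proof of Theorem~\ref{th:diag},
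\[
|z_r|^2=\frac12\sum_lt_lY_{rl}^2,\qquad D_r=\frac12\sum_lt_lc_{rl}.
\]
For an injection $\pi:\{1,\dots,\tau\}\to\{1,\dots,r\}$ let $c_\pi\eqdef\prod_lc_{\pi(l)l}$. Expand $\det W=\sum_Jp_J^2$ by the Leibniz formula. The cross terms are odd in some entry of $Y$, so
\[
\EE_T[\det W]=\sum_\pi c_\pi,\qquad
\EE_T[Y_{rl}^2\det W]=c_{rl}\Big(\sum_\pi c_\pi+2\sum_{\pi:\,\pi(l)=r}c_\pi\Big).
\]
Once the other values of $\pi$ are fixed, there are $r-\tau+1$ choices for $\pi(l)$. Since $c_{rl}\leq c_{il}$ for all $i$, the injections with $\pi(l)=r$ carry at most a fraction $1/(r-\tau+1)$ of the total weight. Lemma~\ref{lem:cond} and the identity $\E{|z_r|^2\mid Y}=Z_{rr}$ now give
\begin{equation}\label{eq:meanD}
\mu\leq K_{rr}=\E{|z_r|^2}\leq\frac{r-\tau+3}{r-\tau+1}\,\E{D_r}.
\end{equation}
This proves~\eqref{eq:factor}. The factor there is at least $1/4$ for $\tau<r$, and $\nu_r=\mu_r=1$.

Now let $\tau\leq r/9$. Then $0<\mu\leq\tau/r\leq1/9$, and~\eqref{eq:meanD} gives $\E{D_r}\geq\beta\mu$ with $\beta=(8\tau+1)/(8\tau+3)$. The variable $\xi=\norm{\Gamma}^2/2$ has a Gamma distribution with mean and variance $\tau$, and is independent of $T^\top T/\xi$. Write $u_l=s_l\lambda_r/(1+s_l\lambda_r)$, so that $D_r=(u_1+u_2)/2$. Integrating by parts in $\xi$, with $T^\top T/\xi$ fixed, gives
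\[
\mathrm{Cov}(D_r,\xi)=\E{\xi\,\partial_\xi D_r}=\tfrac12\E{u_1(1-u_1)+u_2(1-u_2)}\geq\E{D_r}-2\E{D_r^2}.
\]
Suppose that $\E{D_r^2}<\mu^2$. Then
\[
\mathrm{Cov}(D_r,\xi)\geq(\beta-\tfrac29)\mu>0\qquad\text{and}\qquad\mathrm{Var}(D_r)<(1-\beta^2)\mu^2 .
\]
By the Cauchy--Schwarz inequality, $(\beta-\frac29)^2<\tau(1-\beta^2)$. Multiplying by $81(8\tau+3)^2$ gives $(56\tau+3)^2<81\tau(32\tau+8)$, that is, $544\tau^2-312\tau+9<0$. This is false for $\tau\geq1$. Hence $\nu\geq\E{D_r^2}\geq\mu^2$.
\end{proof}

The constant one in the last claim cannot be increased. For $A=I$ we have $\mu_\tau=\tau/r$, and $Z_{rr}$ has a Beta distribution, so that
\begin{equation}\label{eq:iso}
\nu_\tau\leq\E{Z_{rr}^2}=\frac{\tau(\tau+2)}{r(r+2)}\leq\left(1+\frac2\tau\right)\mu_\tau^2 .
\end{equation}

\section{Discrete Sketches}\label{sec:discrete}

Here $S$ consists of columns of the identity matrix, so $Z$ projects onto the span of some columns of $A$. Fix $R\in\mathcal S$ and consider the symmetric bilinear form
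\[
B(P,Q)\eqdef\Tr{PRQR}
\]
on symmetric matrices. It is nonnegative when $P,Q\succeq0$, and $B(Z,Z)=\norm{ZRZ}^2$.

\subsection{Batches of fixed size}

We consider two samplings from~\cite{GR}. A batch \emph{without replacement} is a uniformly random set of $\tau$ indices. A batch \emph{with replacement} will mean $\tau$ independent indices with a common distribution. For both, doubling the batch is enough, and nothing less will do.

\begin{theorem}\label{th:batch}
For batches with replacement, and for batches without replacement with $2\tau\leq n$,
\begin{equation}\label{eq:double}
\E{\norm{Z_{2\tau}RZ_{2\tau}}^2}\geq\Tr{K_\tau RK_\tau R},\qquad\text{and so}\qquad\nu_{2\tau}\geq\mu_\tau^2 .
\end{equation}
On the other hand, for every $\tau\geq1$ and $\epsilon\in(0,1)$ there is a positive definite $A$ of order $2\tau$ such that, for uniform batches of either kind,
\[
\mu_\tau\geq\frac{\tau!}{(2\tau)^\tau}\qquad\text{and}\qquad\nu_{2\tau-1}\leq(\tau-1)\epsilon^2 .
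\]
\end{theorem}
\begin{proof}
Draw two independent batches of size $\tau$, with projections $Z$ and $Z'$. With replacement, their concatenation is a batch of size $2\tau$. Without replacement, complete their union to $2\tau$ indices uniformly at random; the result is uniform by symmetry. In both cases $Z_{2\tau}\succeq Z$ and $Z_{2\tau}\succeq Z'$. Hence $B(Z_{2\tau},Z_{2\tau})\geq B(Z,Z')$, and taking expectations gives~\eqref{eq:double}.

For the example, let $v=(1,\dots,1)^\top/\sqrt\tau\in\R^\tau$ and
\[
A_0=I-(1-\epsilon)vv^\top,\qquad A=\begin{pmatrix}A_0&0\\0&A_0\end{pmatrix},\qquad x=\begin{pmatrix}v\\0\end{pmatrix},\qquad y=\begin{pmatrix}0\\v\end{pmatrix}.
\]
For each block, a batch of size $\tau$ selects all of its indices with probability at least $\tau!/(2\tau)^\tau$. On that event $Z$ is the coordinate projection onto the block. The two coordinate projections add up to $I$, which gives the bound on $\mu_\tau$.

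The matrix $Z$ is always block diagonal. So for the unit matrix $R=(xy^\top+yx^\top)/\sqrt2$ we have
\[
\norm{ZRZ}^2=(x^\top Zx)(y^\top Zy).
\]
A batch of size $2\tau-1$ misses some index $j$, say in the first block. The vector $a=A_0^{-1}e_j$ is orthogonal to all columns of $A_0$ other than the $j$th. Therefore
\[
x^\top Zx\leq1-\frac{(v^\top a)^2}{\norm{a}^2}=1-\frac{1}{1+(\tau-1)\epsilon^2}\leq(\tau-1)\epsilon^2 .
\]
Together with $y^\top Zy\leq1$, this gives the bound on $\nu_{2\tau-1}$.
\end{proof}

For instance, sample with replacement, with probabilities $\norm{A_{:i}}^2/\norm{A}^2$. Then $K_1=A^2/\norm{A}^2$, and~\eqref{eq:double} gives $\nu_\tau\geq\lambda_r^2/\norm{A}^4$ for all $\tau\geq2$. This supplies a rate for the method \texttt{SAXAS\_rep} of~\cite{GR}. Without replacement we have $\mu_1>0$, so \texttt{SAXAS\_uni} also converges linearly for $\tau\geq2$, as was observed there in experiments.

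The doubling argument applies to Gaussian sketches too, but it can be exponentially weaker than Theorem~\ref{th:two}. If $\lambda_i=2^{-i}$, then $\theta(t)$ is within a constant factor of $2^{t-r}$ for $1\leq t\leq r$. For even $\tau$ with $4\leq\tau\leq r$, Theorem~\ref{th:rate} shows that $\nu_\tau$ is of order $4^{\tau-r}$, whereas $\mu_{\tau/2}^2$ is smaller by a factor of order $2^\tau$.

\subsection{Independent sampling}

In the example above, the two blocks compete for a fixed number of places in the batch. Letting the batch size fluctuate removes the loss.

\begin{theorem}\label{th:indep}
Suppose that each index $i$ is selected independently, with an arbitrary probability $p_i$. Then $\E{\norm{ZRZ}^2}\geq\Tr{KRKR}$ for every $R\in\mathcal S$, and so $\nu\geq\mu^2$.
\end{theorem}
\begin{proof}
We follow the inductive proof of Harris' inequality~\cite{Harris}. Let $F$ be a function of the $n$ selection bits whose values are symmetric matrices, and which is nondecreasing for $\preceq$. We claim that $\E{B(F,F)}\geq B(\E{F},\E{F})$. This is trivial for $n=0$.

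Fix the first $n-1$ bits. Let $F_0\preceq F_1$ be the two possible values of $F$, and put $\bar F=(1-p_n)F_0+p_nF_1$. The average of $B(F,F)$ over the last bit is
\[
B(\bar F,\bar F)+p_n(1-p_n)\,B(F_1-F_0,F_1-F_0)\geq B(\bar F,\bar F).
\]
Since $\bar F$ is nondecreasing in the remaining bits, the claim follows by induction. Now take $F=Z$.
\end{proof}

\section{Comparison with the General Purpose Method}\label{sec:satax}

The other main method of~\cite{GR}, \texttt{SATAX}, makes no use of symmetry. For symmetric $A$ its error satisfies $R_{k+1}=(I-\widetilde Z)R_k$, where $\widetilde Z$ projects onto $\Range{A^2S}$. With $\sigma$ columns its rate is $1-\widetilde\mu_\sigma$, where a tilde means that $A$ is replaced by $A^2$. An iteration costs $O(n^2\sigma)$ operations, and symmetrizing the output does not increase the error.

Thus \texttt{SATAX} squares the matrix, while \texttt{SAXAS} in effect squares $\mu$. Since Theorem~\ref{th:rate} bounds both rates from both sides, we can decide which costs more.

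\begin{theorem}\label{th:satax}
Let $\kappa=(1+\sqrt2)/2$. For Gaussian sketches and every symmetric $A\neq0$,
\[
\sigma\geq\kappa(\tau+4)+2\qquad\Longrightarrow\qquad\widetilde\mu_\sigma\geq\nu_\tau .
\]
No condition of the form $\sigma\geq\kappa'\tau+c$, with constants $\kappa'<\kappa$ and $c$, has this property.
\end{theorem}
\begin{proof}
The quadratic $(\kappa-1)x^2-x+\kappa$ has zero discriminant, so it is nonnegative. It follows that
\[
\frac{x^2}{1+x^2}\leq\kappa\,\frac{x}{1+x}\qquad\text{for }x\geq0 .
\]
For $0<t<r$, choose $s$ so that the numbers $x_i=s\lambda_i$ satisfy $\sum_ix_i/(1+x_i)=t$. Then $\sum_ix_i^2/(1+x_i^2)\leq\kappa t$. Applying~\eqref{eq:h} to $A^2$, with parameter $s^2$, gives
\[
\widetilde\theta(\kappa t)\geq\frac{x_r^2}{1+x_r^2}\geq\frac{x_r^2}{(1+x_r)^2}=\theta(t)^2 .
\]
For $t\geq r$ both ends equal one. If $\sigma\geq r$ then $\widetilde\mu_\sigma=1$. Otherwise Theorem~\ref{th:rate} yields
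\[
\widetilde\mu_\sigma\geq\widetilde\theta(\sigma-2)\geq\theta(\tau+4)^2\geq\nu_\tau .
\]

For the second claim we may assume $\kappa'>0$. Take $A=\diag(1,\dots,1,\epsilon)$ of order $r$. For fixed $0<t<r-1$, as $\epsilon\to0$,
\[
\theta(t)\sim\frac{\epsilon^2t}{r-1-t},\qquad\widetilde\theta(t)\sim\frac{\epsilon^4t}{r-1-t}.
\]
Let $\tau=\lfloor r/\sqrt2\rfloor$ and $\sigma=\lceil\kappa'\tau+c\rceil$, with $r$ large. By Theorem~\ref{th:rate},
\[
\limsup_{\epsilon\to0}\frac{\widetilde\mu_\sigma}{\nu_\tau}\leq\frac{\sigma+2}{r-3-\sigma}\left(\frac{r+1-\tau}{\tau-2}\right)^2 .
\]
As $r\to\infty$, the right side tends to $\kappa'(\sqrt2-1)^2/(\sqrt2-\kappa')$. This expression is increasing in $\kappa'$ and equals one at $\kappa'=\kappa$. So $\widetilde\mu_\sigma<\nu_\tau$ for large $r$ and small $\epsilon$.
\end{proof}

With Gaussian sketches, then, a sketch about $21\%$ larger, plus seven columns, always gives the general purpose method the worst-case rate of the specialized one. There is no similar bound in the other direction: for $A=I$, inequality~\eqref{eq:iso} gives $\widetilde\mu_\tau/\nu_\tau\geq(r+2)/(\tau+2)$.

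\section{Conclusions and Future Work}

Sharing a sketch between the two sides of $AXA=A$ costs at most two columns for Gaussian sketches, a factor of two in the worst case for batches of fixed size, and nothing for independent sampling. For Gaussian sketches we located the rate of \texttt{SAXAS}, for every spectrum, within a window of six columns. This led to a sharp comparison with \texttt{SATAX}.

We have not shown that the two extra Gaussian columns are ever necessary. They are not needed for the worst-case rate when $\tau\leq r/9$ (Theorem~\ref{th:zero}), nor for errors with zero diagonal in an eigenbasis of $A$ (Lemma~\ref{lem:plane}). We do not know whether~\eqref{eq:two} always holds with $K_\tau$ in place of $K_{\tau-2}$. Our analysis also does not cover the adaptive sketches of~\cite{GR}, which depend on the current iterate.

\section{Appendix}

\subsection{Gaussian polynomials}

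For a polynomial $F(g)=\sum_\alpha c_\alpha g^\alpha$ with complex coefficients, let $[F]^2\eqdef\sum_\alpha\alpha!\,|c_\alpha|^2$. In this normalization, Bombieri's inequality~\cite{BBEM} states that
\begin{equation}\label{eq:bombieri}
[Fp]\geq[F]\,[p]\qquad\text{for all homogeneous polynomials $F$ and $p$.}
\end{equation}
The first two items below are standard. The third is of the same type as the Gaussian product inequalities in~\cite{Frenkel,MNPP}.

\begin{lemma}\label{lem:poly}
Let $F$ be a homogeneous polynomial of degree $d$.
\begin{enumerate}
\item If $\omega$ is a standard complex Gaussian vector, then $\E{|F(\omega)|^2}=[F]^2$.
\item Suppose that $F(g)=\sum R_{i_1\dots i_d}(Lg)_{i_1}\cdots(Lg)_{i_d}$, where $R$ is a real symmetric tensor and $L$ is a complex matrix with $LL^*$ real. Then $[F]^2=d!\dotprod{R,(LL^*)^{\otimes d}R}$.
\item Let $g$ be a real standard Gaussian vector, and let $p$ be a real homogeneous polynomial of degree at most one in each variable. Then $\E{|F(g)|^2p(g)^2}\geq[F]^2\,\E{p(g)^2}$.
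\end{enumerate}
\end{lemma}
\begin{proof}
The monomials $\omega^\alpha$ are orthogonal with squared norms $\alpha!$, which gives item 1.

For item 2, let $M=(L^\top)^{\otimes d}R$. This tensor is symmetric, and $d!/\alpha!$ of its entries correspond to the monomial $g^\alpha$. If $M_\alpha$ is their common value, then $c_\alpha=(d!/\alpha!)M_\alpha$. Hence $[F]^2=d!\norm{M}^2=d!\dotprod{R,(\bar LL^\top)^{\otimes d}R}$, and $\bar LL^\top=LL^*$ because the latter is real.

For item 3, let $H_\alpha$ be the monic Hermite polynomials. They are orthogonal with squared norms $\alpha!$, and $g^\alpha-H_\alpha(g)$ has degree below $|\alpha|$. So the terms of highest degree in the Hermite expansion of $Fp$ have total squared norm $[Fp]^2$. Therefore
\[
\E{|F(g)|^2p(g)^2}\geq[Fp]^2\overset{\eqref{eq:bombieri}}{\geq}[F]^2[p]^2 .
\]
Every monomial of $p$ is itself a Hermite polynomial, so $[p]^2=\E{p(g)^2}$.
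\end{proof}

\subsection{Averaging over a plane rotation}

\begin{lemma}\label{lem:plane}
In the setting of Section~\ref{sec:gauss}, $\E{Z_{ii}Z_{jj}+Z_{ij}^2}\geq K_{ii}K_{jj}$ for all $i\neq j$.
\end{lemma}
\begin{proof}
We do not use the order of the eigenvalues, so take $(i,j)=(1,2)$. By bounded convergence it suffices to prove the corresponding inequality for $Y(W+\epsilon I)^{-1}Y^\top$ with $\epsilon>0$.

Write $y_a=\sqrt{\lambda_a}\,g_a$ for $a=1,2$, put $\Lambda=\diag(\lambda_1,\lambda_2)$, and let
\[
Q\eqdef[g_1\ g_2]^\top\Big(\epsilon I+\sum_{l\geq3}y_ly_l^\top\Big)^{-1}[g_1\ g_2],\qquad
C\eqdef(I+\Lambda^{1/2}Q\Lambda^{1/2})^{-1}.
\]
By the Woodbury identity, the leading $2\times2$ block of $Y(W+\epsilon I)^{-1}Y^\top$ is $I-C$. So the claim is equivalent to
\begin{equation}\label{eq:C}
\E{C_{11}C_{22}+C_{12}^2}\geq\E{C_{11}}\E{C_{22}}.
\end{equation}

The law of $Q$ is invariant under conjugation by rotations. Given its eigenvalues $q_1,q_2\geq0$, we may therefore write
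\[
Q_{11}=q_1\cos^2t+q_2\sin^2t,\quad Q_{22}=q_2\cos^2t+q_1\sin^2t,\quad Q_{12}=(q_1-q_2)\sin t\cos t,
\]
where the angle $t$ is uniform. Let $b_{al}=\sqrt{1+\lambda_aq_l}$, $P=b_{11}b_{22}$ and $P'=b_{12}b_{21}$. Then
\[
\Delta\eqdef\det C^{-1}=P^2\cos^2t+P'^2\sin^2t
\]
and
\[
C_{11}=\frac{b_{22}^2\cos^2t+b_{21}^2\sin^2t}{\Delta},\qquad
C_{22}=\frac{b_{11}^2\cos^2t+b_{12}^2\sin^2t}{\Delta},\qquad
C_{12}^2=\frac{\lambda_1\lambda_2Q_{12}^2}{\Delta^2}.
\]
Denote the average over $t$ by $\EE_t$. We use the elementary integrals
\[
\EE_t\frac{\cos^2t}{\Delta}=\frac1{P(P+P')},\qquad
\EE_t\frac{\sin^2t}{\Delta}=\frac1{P'(P+P')},\qquad
\EE_t\frac{\sin^2t\cos^2t}{\Delta^2}=\frac1{2PP'(P+P')^2},
\]
the last of which follows by differentiating the first in $P'$. Put
\[
N=b_{12}b_{22}+b_{11}b_{21},\qquad\gamma=\frac{q_1b_{12}b_{22}+q_2b_{11}b_{21}}{N}\geq0 .
\]
For $a=1,2$ we have $(1+\gamma\lambda_a)N=b_{a1}^2b_{12}b_{22}+b_{a2}^2b_{11}b_{21}=b_{a1}b_{a2}(P+P')$. The first two integrals therefore give
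\begin{equation}\label{eq:Caa}
\EE_tC_{aa}=\frac{N}{b_{a1}b_{a2}(P+P')}=\frac1{1+\gamma\lambda_a}.
\end{equation}
Next, $C_{11}C_{22}-C_{12}^2=1/\Delta$ and $\EE_t[1/\Delta]=1/(PP')$. Moreover,
\[
N^2-(P+P')^2=(b_{11}^2-b_{12}^2)(b_{21}^2-b_{22}^2)=\lambda_1\lambda_2(q_1-q_2)^2 .
\]
With the third integral, these identities give
\[
\EE_t\left[C_{11}C_{22}+C_{12}^2\right]=\frac1{PP'}+\frac{\lambda_1\lambda_2(q_1-q_2)^2}{PP'(P+P')^2}=\frac{N^2}{PP'(P+P')^2}=\EE_tC_{11}\cdot\EE_tC_{22}.
\]
By~\eqref{eq:Caa}, the two factors on the right are decreasing functions of the same random variable $\gamma$. Their covariance is thus nonnegative, and averaging over $q_1,q_2$ proves~\eqref{eq:C}.
\end{proof}

\end{document}
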